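# The Time–Sample Tradeoff of Variable Selection for Gaussian-Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $d$ out of $D$ variables, with their weights and a bandwidth, to maximize the variance-regularized maximum mean discrepancy (MMD) of a Gaussian kernel. Exhaustive search uses few samples but visits about $D^d$ supports, and the known faster methods are heuristics. We determine the tradeoff between time and samples. For every $r$ between $C\log(1/\epsilon)$ and $d$, we find an $\epsilon$-optimal kernel in time proportional to $D^r$, up to logarithms, from $\mathrm{poly}(d/\epsilon)(d/r)^{O(\log(1/\epsilon))}\log D$ samples. No redundant variable is selected. The guarantee covers every pair of distributions with at most $d$ discriminating variables, and extends to locally dependent data. Statistical query lower bounds show that both exponents are optimal up to constant factors. We also determine the exact exponent of support recovery, and give a test whose exponent is free of $d$ under a condition on pairwise correlations alone.

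## 1. Introduction

A two-sample test decides whether distributions $\mu$ and $\nu$ on $\mathbb R^D$ are equal, given $n$ observations from each. In high dimensions one also wants a few variables that exhibit the difference. Wang, Dey and Xie [17] choose $d$ variables by maximizing a variance-regularized MMD, and then run a kernel test on them.

Their study reveals a tension. The linear kernel admits algorithms with guarantees, but sees only one-dimensional marginals. The Gaussian kernel sees all differences among the chosen variables, and their sample size bound for it is of order $d\log(D/d)$. However, that bound concerns the exact optimizer, for which they have only a heuristic. They leave efficient algorithms, the choice of kernel hyper-parameters, and support recovery open.

This paper quantifies the tension and addresses these questions. The contributions are as follows.

- **An approximation scheme.** We optimize the support, weights and bandwidth jointly, to additive accuracy $\epsilon$ (Theorem 1). For any $r$ with $C\log(1/\epsilon)\le r\le d$, the running time has exponent $r$ in $D$, and the sample size is
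$$
n=\mathrm{poly}(d/\epsilon)\,(d/r)^{O(\log(1/\epsilon))}\log D .
$$
In particular, the exponent of $D$ need not grow with $d$. We assume no smoothness, moment bound or limit on the order of interactions.

- **Matching lower bounds.** In the statistical query model, the exponent of $D$ must be $\Omega(\log(1/\epsilon))$, and exponent $r$ requires $(d/r)^{\Omega(\log(1/\epsilon))}$ samples (Theorem 2). A fixed time exponent therefore raises the sample size from linear in $d$ to $d^{\Theta(\log(1/\epsilon))}$.

- **Exact support recovery.** We attach an integer $\ell$ to each pair of distributions. The discriminating variables can be recovered in time $\widetilde O(D^\ell)$, and this exponent is optimal for statistical query algorithms (Theorem 3).

- **Testing under pairwise control.** Suppose only that the correlation matrices of $\mu$ have bounded operator norm. Then a test with exponent independent of $d$ detects every $\nu$ that a $d$-variable Gaussian kernel separates from $\mu$ (Theorem 4).

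All running times contain a factor that is exponential in $d$ but free of $D$. Numerical constants are not optimized.

**Notations.** Let $[D]=\{1,\dots,D\}$. We write $\mu_A$ for the marginal of $\mu$ on $A$, and $\hat\mu,\hat\nu$ for the empirical distributions. A *box* on $A$ is an event $\bigcap_{s\in A}\{X_s\in I_s\}$, where each $I_s$ is an interval, possibly empty or all of $\mathbb R$. Running time counts arithmetic operations and evaluations of $\exp$ and $\ln$.

### Related work

**Kernel variable selection.** Sutherland et al. [15] learn variable weights by maximizing a proxy for power, and [17] adds the cardinality constraint. Mitsuzawa et al. [14] define the discriminating variables and show that a population MMD maximizer needs no others. Their algorithms use $\ell_1$ penalties and carry no optimization guarantee.

**Learning conjunctions.** On binary data, a narrow Gaussian kernel behaves like a conjunction. Conjunctions can be learned agnostically in time $D^{O(\log(1/\epsilon))}$ under product or symmetric distributions [9], and in time $2^{\widetilde O(D^{1/3})}$ in general [4, 5]. These learners do not return $d$ variables. Our Lemma 4 is a grouped form of the theorem of Even et al. [7] that limited independence nearly determines the probability of a box. The new ingredient is a search that obtains this independence from dependent data, by merging variables. The proof of Theorem 4 is modeled on Whitney's broken-circuit expansion [18].

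**Complexity of sparse problems.** The leap complexity [1, 11] governs support recovery for sparse functions of independent inputs. Our integer $\ell$ is an analogue for dependent variables. Chandrasekaran and Klivans [3] also learn dependence before selecting variables, for smoothed Markov random fields. A continuous time–sample tradeoff is known for sparse PCA [6]. Our lower bounds use the average-correlation method of Feldman et al. [8].

## 2. Background

For a kernel $K$, the witness function is $h(x)=\int K(x,y)\,\mathrm d(\mu-\nu)(y)$. The squared MMD and the asymptotic variance of its estimator are [10, 15]
$$
\mathrm{MMD}^2(K)=\int h\,\mathrm d(\mu-\nu),\qquad 
\sigma^2_{\mathcal H_1}(K)=4\big(\mathrm{Var}_\mu h+\mathrm{Var}_\nu h\big).
$$

We treat the group label as one more coordinate. Let $X_0$ be a fair bit, and draw $(X_1,\dots,X_D)$ from $\mu$ if $X_0=0$ and from $\nu$ otherwise. Let $P$ be the joint law, indexed by $V=\{0\}\cup[D]$, and let $\hat P$ be its empirical version. The word *variable* always refers to an element of $[D]$.

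**Definition 1 (Discriminating Variables [14]).** The discriminating set $S^*$ is the smallest $S\subseteq[D]$ such that $X_{[D]\setminus S}$ is independent of $(X_0,X_S)$. The remaining variables are *redundant*.

This set exists and is unique [14, Proposition 1]. Dependence within $S^*$ and within its complement is unrestricted.

**Definition 2 (Statistical Queries [8]).** An SQ algorithm with sample size $n$ submits functions $\phi$ with values in $[0,1]$. If $p=\mathbb E_P\phi$, it receives an arbitrary number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

## 3. Formulation

Let $\mathcal K_d$ be the class of kernels
$$
K(x,y)=\alpha\exp\Big(-\sum_{s\in[D]}w_s(x_s-y_s)^2\Big),\qquad \alpha\in[0,1],\quad w\ge0,\quad \|w\|_0\le d .
$$
The *support* of $K$ is that of $w$. For a fixed $\lambda\ge0$, we consider
$$
\mathsf{OPT}=\sup_{K\in\mathcal K_d}\Big\{F(K):=\mathrm{MMD}^2(K)-\lambda\sigma^2_{\mathcal H_1}(K)\Big\}.\tag{1}
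$$
The population problem of [17] is the case $\alpha=1$, $w_s=z_s^2/(2\sigma^2)$ and $\|z\|_2=1$. Problem (1) also optimizes the bandwidth $\sigma$. A positive amplitude $\alpha$ has no effect on a permutation test. We put $c_\lambda=1+28\lambda$.

A natural approach is to look for differences in small sets of variables. This fails even for strong signals.

**Example 1.** By the results of Linial and Nisan [12], there are distributions on $\{0,1\}^d$ that agree on every set of $c\sqrt d$ coordinates, while their masses at the origin differ by at least $1/2$. With large weights, their squared MMD is bounded below by a constant. A scan of marginals would need $D^{\Omega(\sqrt d)}$ steps to see any difference.

We will show that such examples require dependence among the variables, and that an algorithm can follow this dependence. For disjoint sets $B_1,\dots,B_j\subseteq V$, define
$$
\mathrm{dep}(B_1,\dots,B_j)=\sup\Big|P\Big(\bigcap_i R_i\Big)-\prod_iP(R_i)\Big|,\tag{2}
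$$
where $R_i$ ranges over boxes on $B_i$.

**Definition 3 (Clusters).** A nonempty set $C\subseteq V$ with at most $d$ variables is an *$\eta$-cluster* if $\mathrm{dep}(C',C\setminus C')>\eta$ for every nonempty proper subset $C'$. An element of $V$ is *$(N,\eta)$-local* if it belongs to at most $N$ $\eta$-clusters.

**Proposition 1 (Sufficient Conditions for Locality).** Let $0<\eta\le1/2$.

(I) If $|S^*|\le d$, then every element of $\{0\}\cup S^*$ is $(2^d,\eta)$-local. Restricting (1) to kernels supported in $S^*$ does not change $\mathsf{OPT}$.

(II) Suppose that a graph on $V$ has maximum degree $b$. Suppose also that $\mathrm{dep}(C',C'')\le\eta$ whenever no edge joins $C'$ to $C''$ and their union has at most $d$ variables. Then every element of $V$ is $((b+1)^{2d},\eta)$-local.

(III) Let $\mu,\nu$ be Gaussian with covariance spectra in $[1/L,L]$, and let them have the same marginal outside some $d$ variables. Then (II) holds with $b\le d+2L^4d^2/\eta^2$.

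These conditions cover all four synthetic models of [17]. Some restriction of this kind is necessary.

**Proposition 2 (Hardness for General Distributions).** Let $\lambda=0$ and assume the randomized Gap Exponential Time Hypothesis. For no function $T$ can (1) be solved to accuracy $0.1$, for all $\mu,\nu$, in time $T(d)D^{o(d)}$.

## 4. Algorithm

### 4.1 Growing clusters

The algorithm has parameters $r,N,\eta,\rho$. For each variable, it picks $O(1/\rho)$ cut points so that every open gap between them, including the two unbounded gaps, has $\hat P$-mass at most $\rho/4$. A *grid interval* is empty or has its endpoints, open or closed, among the cut points and $\pm\infty$. The cut points of the label are $0$ and $1$. Let $\widehat{\mathrm{dep}}$ be the quantity (2) computed from $\hat P$ and grid intervals.

The algorithm maintains a family $\mathcal C$ of subsets of $V$. An element of $V$ is *crowded* if it lies in more than $N$ members of $\mathcal C$. A tuple of $j\ge2$ disjoint members of $\mathcal C$ is

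- *admissible* if at most $r$ of its members avoid $0$, and its union has at most $d$ variables and no crowded element;
- *flagged* if its $\widehat{\mathrm{dep}}$ exceeds $4(j-1)\eta$;
- *minimal* if it is flagged and no proper subtuple is flagged.

> **Algorithm 1: Gaussian-kernel variable selection**
>
> 1. Initialize $\mathcal C$ with the singletons of $V$.
> 2. While some minimal admissible tuple has a union outside $\mathcal C$, add that union to $\mathcal C$.
> 3. Set $\mathcal A=\{C\setminus\{0\}:0\in C\in\mathcal C\}$.
> 4. Let $\hat F$ be $F$ evaluated at $(\hat\mu,\hat\nu)$. By grid search, maximize $\hat F$ to accuracy $c_\lambda\epsilon/4$ over kernels supported in a member of $\mathcal A$. Return the resulting kernel $\hat K$.

**Theorem 1 (Approximation Scheme).** Let $\epsilon,\delta\in(0,1/2]$, $N\ge2$, $k=\lceil6\ln(480/\epsilon)\rceil$ and $k\le r\le d$. Set
$$
\eta=\frac{\epsilon}{384\,r}\Big(\frac r{28d}\Big)^k,\qquad \rho=\frac{\epsilon}{192\,d},
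$$
and suppose that, for a sufficiently large absolute constant $C$,
$$
n\ge\frac{Cr^2}{\eta^2}\Big(d\log\frac{eD}d+\log\frac1\delta\Big).\tag{3}
$$
Algorithm 1 runs in time $(d/\epsilon)^{O(d)}N^{O(r)}D^r\,\mathrm{poly}(n)$. For every $\mu,\nu$, the following hold with probability at least $1-\delta$.

(I) The support of $\hat K$ is contained in $S^*$.

(II) If the label is $(N,\eta)$-local, then $F(\hat K)\ge F(K)-c_\lambda\epsilon$ for every $K\in\mathcal K_d$ supported on $(N,\eta)$-local variables.

In particular, $F(\hat K)\ge\mathsf{OPT}-c_\lambda\epsilon$ in each case of Proposition 1.

For example, suppose that $|S^*|\le d$, and take $r=k$ and $N=2^d$. For fixed $\delta$, the sample size is $d^{O(\log(1/\epsilon))}\log D$ and the time is $(d/\epsilon)^{O(d)}D^{O(\log(1/\epsilon))}$. If $d<k$, exhaustive search already has this time exponent.

The proof partitions the label and the support of any competing kernel into as few members of $\mathcal C$ as possible. Any $r$ blocks are nearly independent, since otherwise some of them would have been merged. On boxes, this forces all the blocks to behave as if they were independent. Every block that avoids the label can then be deleted at a small cost in $F$.

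### 4.2 Optimality of the tradeoff

**Theorem 2 (Lower Bounds).** Let $\lambda=0$, $k_0=\lfloor\frac14\log_2\frac1{2\epsilon}\rfloor$ and $M=\lfloor D/d\rfloor$. Assume that $2\le k_0\le d/2$, $M\ge3d$ and $k_0\le r\le d$, and that
$$
r=k_0\qquad\text{or}\qquad n\le\tfrac14(d/r)^{k_0}.
$$
Consider binary data with $|S^*|\le d$. An SQ algorithm with sample size $n$ needs at least $(M/d)^r/(24n)$ queries to perform either of the following tasks with probability $2/3$:

(I) distinguish $\mu=\nu$ from $\mathsf{OPT}\ge2\epsilon$;

(II) return $K\in\mathcal K_d$ with $F(K)\ge\mathsf{OPT}-\epsilon$.

To compare the theorems, fix $d$ and $\epsilon$ and let $D$ grow. The case $r=k_0$ shows that the time exponent is $\Omega(\log(1/\epsilon))$ whenever $n=D^{o(1)}$. The other case shows that any exponent below $r$ requires $n>\frac14(d/r)^{k_0}$. Theorem 1 matches this curve, up to a constant in the exponent and a factor $\mathrm{poly}(d/\epsilon)\log D$. Without a time limit, $O(\epsilon^{-2}d\log(eD/d))$ samples suffice, by Lemma 2 and uniform convergence over boxes.

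## 5. Statistical Properties

### 5.1 Support recovery

A nearly optimal kernel may omit some discriminating variables. We now ask for all of them. Fix a pair $(\mu_0,\nu_0)$ on $\mathbb R^d$ whose variables are all discriminating. An *embedding* places this pair on $d$ unknown coordinates, and fills the other $D-d$ with redundant variables of arbitrary joint law.

**Definition 4 (Linking Order).** Consider the partitions $B_0,B_1,\dots,B_m$ of $\{0\}\cup[d]$ with $0\in B_0$ and $m\ge1$. The *linking order* $\ell$ is the least integer with the following property. For every such partition, there is $J\subseteq[m]$ with $|J|\le\ell$ such that $B_0$ and the blocks $(B_j)_{j\in J}$ are not mutually independent.

Definition 1 gives $1\le\ell\le d$.

**Theorem 3 (Exact Exponent).** The constants below depend only on $(\mu_0,\nu_0)$.

(I) With suitable parameters, the largest member of $\mathcal A$ in Algorithm 1 equals $S^*$ with probability at least $1-1/D$, for every embedding. This takes $O(\log D)$ samples and time $D^\ell\,\mathrm{polylog}\,D$.

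(II) Suppose that, for each partition, the labeled law has a square-integrable density with respect to the product of its block marginals. This holds, for instance, under finite support. Then an SQ algorithm with sample size $n$ that recovers $S^*$ with probability $2/3$ for every embedding needs $\Omega(D^\ell/n)$ queries.

**Example 2.** Let $\pi$ be a positive distribution on $\{0,1\}^d$. Let $\mu_0,\nu_0$ have masses $\pi(x)\pm c(-1)^{\sum_sx_s}$ for a small $c>0$. They agree on every $d-1$ coordinates. If $\pi$ is uniform, then $\ell=d$. If consecutive coordinates are correlated under $\pi$, then $\ell\le2$. Dependence can thus reduce the exponent from $d$ to $2$, although the order of the interaction is unchanged.

### 5.2 Testing power

Locality restricts dependence of all orders. For testing, it is enough to control pairs, and only under $\mu$.

**Assumption 1 (Bounded Correlation).** There is $L\ge1$ such that, for all intervals $I_s$ and reals $a_s$,
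$$
\mathrm{Var}_\mu\Big(\sum_s a_s\mathbf 1\{X_s\in I_s\}\Big)\le L\sum_sa_s^2\,\mathrm{Var}_\mu\big(\mathbf 1\{X_s\in I_s\}\big).
$$

Every pairwise independent distribution satisfies this with $L=1$.

**Theorem 4 (Testing Power).** Let $\mu$ satisfy Assumption 1 and let $\nu$ be arbitrary. For $\epsilon,\delta\in(0,1/2]$, put
$$
k=\Big\lceil\frac{200L}\epsilon\Big\rceil,\qquad \eta=\frac{\epsilon}{100k(d+1)^k},
$$
and let $n\ge C\eta^{-2}(d\log(eD)+\log(1/\delta))$. There is a test with running time $(L/\eta)^{O(d)}D^k\,\mathrm{poly}(n)$ and type-I error at most $\delta$. Its power is at least $1-\delta$ whenever $\mathrm{MMD}^2(K)\ge\epsilon$ for some $K\in\mathcal K_d$.

## 6. Conclusion

Under local dependence, the exponent of $D$ in Gaussian-kernel variable selection is set by the desired accuracy rather than by the number of selected variables. Lowering the exponent from $d$ to $r$ costs a factor $(d/r)^{\Theta(\log(1/\epsilon))}$ in samples. The sharp constant in this exponent remains open, as does the best exponent in Theorem 4. Our matching lower bounds apply to SQ algorithms, and it would be useful to derive them from a standard hardness assumption.

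## References

1. Abbe E, Boix-Adserà E, Misiakiewicz T (2023) SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*.
2. Blumer A, Ehrenfeucht A, Haussler D, Warmuth M (1989) Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
3. Chandrasekaran G, Klivans A (2025) Learning juntas under Markov random fields. arXiv:2506.00764.
4. Chen X, Patel S, Servedio R (2025) A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065.
5. Diakonikolas I, Kane D, Ren L (2025) Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.
6. Ding Y, Kunisky D, Wein A, Bandeira A (2024) Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.* 24.
7. Even G, Goldreich O, Luby M, Nisan N, Veličković B (1998) Efficient approximation of product distributions. *Random Struct. Algorithms* 13.
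8. Feldman V, Grigorescu E, Reyzin L, Vempala S, Xiao Y (2017) Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.
9. Feldman V, Kothari P (2015) Agnostic learning of disjunctions on symmetric distributions. *JMLR* 16.
10. Gretton A, Borgwardt K, Rasch M, Schölkopf B, Smola A (2012) A kernel two-sample test. *JMLR* 13.
11. Joshi N, Misiakiewicz T, Srebro N (2024) On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*.
12. Linial N, Nisan N (1990) Approximate inclusion-exclusion. *Combinatorica* 10.
13. Manurangsi P (2020) Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. *SODA*.
14. Mitsuzawa K, Kanagawa M, Bortoli S, Grossi M, Papotti P (2023) Variable selection in maximum mean discrepancy for interpretable distribution comparison. arXiv:2311.01537.
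15. Sutherland DJ, Tung HY, Strathmann H, De S, Ramdas A, Smola A, Gretton A (2017) Generative models and model criticism via optimized maximum mean discrepancy. *ICLR*.
16. Talagrand M (1994) Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22.
17. Wang J, Dey SS, Xie Y (2023) Variable selection for kernel two-sample tests. arXiv:2302.07415.
18. Whitney H (1932) A logical expansion in mathematics. *Bull. Amer. Math. Soc.* 38.

---

# Supplementary Material

## A. Proofs of Technical Results in Section 3

The first lemma extends [14, Proposition 2] to the variance-regularized objective.

**Lemma 1.** Let $K\in\mathcal K_d$ be supported in $S$, and let $A\subseteq S$. Suppose that $\mu_S=\mu_A\otimes\pi$ and $\nu_S=\nu_A\otimes\pi$. Then some kernel in $\mathcal K_d$ supported in $A$ has objective value at least $F(K)$.

*Proof.* Write $K=K'K''$, where $K'$ contains the amplitude and the factors in $A$. Put $g(x)=\int K''(x,y)\,\mathrm d\pi(y)$ and $\beta=\int g\,\mathrm d\pi\in[0,1]$. If $h'$ is the witness of $K'$, then the witness of $K$ is $h'g$. Hence $\mathrm{MMD}^2(K)=\mathrm{MMD}^2(\beta K')$. Conditioning on $X_A$ gives $\mathrm{Var}(h'g)\ge\mathrm{Var}(\beta h')$ under both distributions. Thus $F(K)\le F(\beta K')$. ∎

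**Proof of Proposition 1.** (I) The set $\{0\}\cup S^*$ is independent of its complement, so no cluster meets both. This gives the count. The second claim is Lemma 1.

(II) Every cluster is connected in the graph. A connected set that contains $v$ and has at most $d+1$ vertices is the range of a walk from $v$ with $2d$ steps, where a step may stay in place. There are at most $(b+1)^{2d}$ such walks.

(III) Let the marginals agree outside $S_0$, where $|S_0|\le d$, and put $\tau=\eta/(Ld)$. Make $\{0\}\cup S_0$ a clique. Also join $s$ and $t$ if their covariance under $\mu$ or $\nu$ exceeds $\tau$ in absolute value. Each covariance row has squared norm at most $L^2$, which gives the degree bound.

Let $C',C''$ be as in (II). One of them misses the clique, and so is independent of the label. Condition on the label. Let $\Sigma$ be the covariance of the variables in $C'\cup C''$, and let $\Sigma'$ be its block-diagonal part. The eigenvalues $1+t_i$ of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$ satisfy $\sum_i t_i^2\le(Ld\tau)^2=\eta^2$. The Kullback–Leibler divergence from the product law is therefore
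$$
\tfrac12\sum_i\big(t_i-\ln(1+t_i)\big)\le\eta^2/2 .
$$
Apply Pinsker's inequality and average over the label to get $\mathrm{dep}(C',C'')\le\eta/2$. ∎

**Proof of Proposition 2.** We use the following theorem of [13]. Under the stated hypothesis, suppose that $d$ sets of a given set system cover its universe. For any constant $c>1-1/e$, no algorithm finds $d$ sets covering a fraction $c$ in time $T(d)\cdot(\text{input size})^{o(d)}$.

Given such a system with $D$ sets, let $\mu=\delta_0$, and let $\nu$ be the law of the incidence vector of a uniform element. Large weights on a cover show that $\mathsf{OPT}\ge1$.

Now let the support of $K$ cover a fraction $c$. In the feature space of $K$, an uncovered element coincides with the image of $0$, and a covered element is within distance $\sqrt2$ of it. Hence $\mathrm{MMD}^2(K)\le2c^2$. A value of at least $0.9$ forces $c\ge0.67>1-1/e$. ∎

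## B. Proofs of Technical Results in Section 4

**Lemma 2.** Let $K\in\mathcal K_d$. Suppose that $|\mu(R)-\tilde\mu(R)|\le\xi$ and $|\nu(R)-\tilde\nu(R)|\le\xi$ for every box $R$ on the support of $K$. Then the values of $F(K)$ for the two pairs differ by at most $8c_\lambda\xi$.

*Proof.* Each factor of $K(\cdot,y)$ takes values in $[0,1]$, and its superlevel sets are intervals. Hence $K(\cdot,y)$ is a mixture of box indicators, and so is a product of such functions. Replacing the measures one at a time changes a $j$-fold integral of these products by at most $j\xi$.

The squared MMD is a signed sum of four double integrals, so it changes by at most $8\xi$. Each of $\mathrm{Var}_\mu h$ and $\mathrm{Var}_\nu h$ is a signed sum of four triple and four quadruple integrals, so it changes by at most $28\xi$. The total change is at most $(8+224\lambda)\xi$. ∎

We use the Vapnik–Chervonenkis inequality in the following form [16]. For a class of events of VC dimension $v$, all empirical probabilities are accurate to $\xi$ with probability $1-\delta$ once $n\ge C(v+\log(1/\delta))/\xi^2$. Boxes on $d$ fixed variables have VC dimension $2d$.

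Put $\xi=\eta/(r+2)$. Let $\mathcal E$ be the event that $\hat\mu$ and $\hat\nu$ are accurate to $\xi$ on every box with at most $d$ variables. A union bound over supports shows that (3) implies $\Pr(\mathcal E)\ge1-\delta$. Since $\mathcal E$ covers all boxes, the grid may depend on the data.

Let $\mathrm{dep}_g$ be the quantity (2) computed from $P$ and grid intervals. Assume $\eta\le\rho/4$, as holds in Theorem 1. On $\mathcal E$ we have two facts.

**(a)** For a tuple of $j\le r+1$ sets with at most $d$ variables in total, $|\widehat{\mathrm{dep}}-\mathrm{dep}_g|\le(j+1)\xi\le\eta$.

**(b)** Every interval differs from some grid interval only within two gaps. The difference has $P$-mass at most $2(\rho/4+\xi)\le\rho$.

**Lemma 3.** Let $r\ge1$. On $\mathcal E$, the following hold.

(I) Every member of $\mathcal C$ is an $\eta$-cluster.

(II) Let $|S|\le d$, and let all elements of $\{0\}\cup S$ be $(N,\eta)$-local. Then $\{0\}\cup S$ has a partition into members of the final family $\mathcal C$ with the following property. Every tuple of $j$ blocks, at most $r$ of which avoid $0$, has $\mathrm{dep}_g\le(4j-3)\eta$.

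*Proof.* (I) We use induction, starting from the singletons. Let $C$ be the union of a minimal admissible tuple $T$ of length $j$. Split $C$ into nonempty parts $C'$ and $C''$. If the split cuts a member $B$ of $T$, then
$$
\mathrm{dep}(C',C'')\ge\mathrm{dep}(C'\cap B,C''\cap B)>\eta .
$$
Otherwise it divides $T$ into subtuples $T',T''$ of lengths $j'+j''=j$. The triangle inequality gives
$$
\mathrm{dep}_g(T)\le\mathrm{dep}(C',C'')+\mathrm{dep}_g(T')+\mathrm{dep}_g(T'').
$$
Since $T$ is flagged, (a) gives $\mathrm{dep}_g(T)>(4j-5)\eta$. By minimality and (a), the last two terms sum to at most $(4j'-3)\eta+(4j''-3)\eta=(4j-6)\eta$. This includes subtuples of length one, whose dependence is zero. Hence $\mathrm{dep}(C',C'')>\eta$.

(II) By (I), no element of $\{0\}\cup S$ is ever crowded. Choose a partition of this set into as few members of $\mathcal C$ as possible. Each tuple in the statement with $j\ge2$ is admissible. If it were flagged, it would contain a minimal admissible subtuple. The union of that subtuple belongs to $\mathcal C$ at termination, which yields a partition with fewer blocks. So the tuple is not flagged, and (a) gives the bound. ∎

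**Lemma 4** (after [7]). Let $k\le r\le d$ and $m\le d+1$. Let the events $G_1,\dots,G_m$ be independent under $Q$. Suppose that $P$ and $Q$ differ by at most $\theta$ on every intersection of at most $r$ of these events. Then
$$
\Big|P\Big(\bigcap_iG_i\Big)-Q\Big(\bigcap_iG_i\Big)\Big|\le5e^{-k/6}+\theta(28d/r)^k .
$$

*Proof.* Divide the events into $m'\le5dk/r$ groups, each of size at most $\lfloor r/k\rfloor$. Let $H_a$ be the intersection of group $a$, and put $p_a=Q(H_a^c)$. The $H_a$ are independent under $Q$. By inclusion–exclusion, $P$ and $Q$ differ by at most $2^j\theta$ on an intersection of $j\le k$ of their complements.

For a set $J$ of groups, let $H_J=\bigcap_{a\in J}H_a$. Let $e_j$ be the $j$th elementary symmetric polynomial in the indicators of $H_a^c$, $a\in J$. The Bonferroni inequalities give $|\mathbf 1_{H_J}-\sum_{j<k}(-1)^je_j|\le e_k$ pointwise. If $\sum_{a\in J}p_a\le k/6$, then $\mathbb E_Qe_k\le(k/6)^k/k!\le2^{-k}$. In that case,
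$$
|P(H_J)-Q(H_J)|\le2\,\mathbb E_Qe_k+\theta\sum_{j\le k}\binom{m'}j2^j\le2^{1-k}+\theta(28d/r)^k .\tag{4}
$$

If $\sum_ap_a\le k/6$, apply (4) to all the groups. Otherwise choose $J$ with $k/6-1<\sum_{a\in J}p_a\le k/6$. Then $Q(H_J)\le e^{1-k/6}$. The full intersection is contained in $H_J$. By (4), both of its probabilities lie between $0$ and $e^{1-k/6}+2^{1-k}+\theta(28d/r)^k$. ∎

**Proof of Theorem 1.** We work on $\mathcal E$. A cluster that contains the label lies in $\{0\}\cup S^*$, so Lemma 3(I) proves part (I).

*Approximation.* Let $K$ be as in part (II), with support $S$. Take the partition from Lemma 3(II), and let $Q$ be the product of its block marginals. The block containing the label is $\{0\}\cup A$ for some $A\in\mathcal A$.

A grid box is an intersection of one event from each block. Lemma 4 applies to these events with $\theta=4r\eta$. Since $P$ and $Q$ have the same one-dimensional marginals, (b) extends the bound to every box $R$ on $\{0\}\cup S$:
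$$
|P(R)-Q(R)|\le5e^{-k/6}+4r\eta(28d/r)^k+2d\rho\le\epsilon/32 .
$$

Under $Q$, the two conditional laws given the label are $\mu_A\otimes\pi$ and $\nu_A\otimes\pi$, where $\pi$ is the product of the other block marginals. On boxes, they are within $\epsilon/16$ of $\mu_S$ and $\nu_S$. Apply Lemma 2, and then Lemma 1 to this product pair. We obtain a kernel $K'$ supported in $A$ with
$$
F(K')\ge F(K)-c_\lambda\epsilon/2 .
$$
Lemma 2 also gives $|\hat F-F|\le8c_\lambda\xi$ on $\mathcal K_d$. Therefore
$$
F(\hat K)\ge F(K')-c_\lambda\epsilon/4-16c_\lambda\xi\ge F(K)-c_\lambda\epsilon .
$$

*Time for Steps 1–3.* Each element lies in at most $N+1$ members of $\mathcal C$. So at most $(N+2)\big((N+1)D+1\big)^r$ tuples arise. Minimality does not change over time, and admissibility can only be lost, so each tuple is examined once. There are $O(\rho^{-2})$ grid intervals per variable. One examination, including all subtuples, costs $(d/\epsilon)^{O(d)}\mathrm{poly}(n)$.

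*Time for Step 4.* Fix a small $\gamma>0$ and a variable $s$. Take as candidate weights $0$ and the numbers $\ln(1/(i\gamma))/u$. Here $1\le i\le1/\gamma$, and $u$ ranges over the nonzero squared differences of observations in coordinate $s$. Rounding $w_s$ down to a candidate changes each $e^{-w_su}$ by at most $\gamma$.

The candidate factors are ordered pointwise, so their distances in $L^1(\hat P\otimes\hat P)$ are differences of means. We can therefore keep $O(1/\gamma)$ of them that form a $\gamma$-net. We also round $\alpha$ to a multiple of $\gamma$. In total the kernel changes by $O(d\gamma)$ in $L^1(\hat P\otimes\hat P)$. Both $\hat\mu$ and $\hat\nu$ are at most twice the pooled empirical law, so $\hat F$ changes by $O(c_\lambda d\gamma)$. Taking $\gamma$ to be a small multiple of $\epsilon/d$ leaves $(d/\epsilon)^{O(d)}$ kernels for each of the at most $N+1$ members of $\mathcal A$. ∎

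For the lower bounds we use the following construction. Let the random vectors $(U_0,\dots,U_m)$ have a square-integrable density $\Lambda$ with respect to the product of their marginals. For $J\subseteq[m]$, let $\chi(J)$ be the $\chi^2$-divergence of the law of $(U_0,(U_j)_{j\in J})$ from the corresponding product.

Under $Q$, draw $U_0$ and $M$ copies $U_{j,1},\dots,U_{j,M}$ of each $U_j$ with $j\ge1$, all independently. For $\theta\in[M]^m$, let $P_\theta$ have density
$$
\Lambda_\theta=\Lambda(U_0,U_{1,\theta_1},\dots,U_{m,\theta_m})
$$
with respect to $Q$. Any unused coordinates are constant.

**Lemma 5** (after [8]). Suppose that $\chi(J)\le1/(4n)$ whenever $|J|<r$. For each query $\phi$, the value $\mathbb E_Q\phi$ is a valid answer under $P_\theta$ for all but a fraction $8n\chi([m])(m/M)^r$ of the $\theta$.

*Proof.* Let $p_0=\mathbb E_Q\phi$ and $p=\mathbb E_{P_\theta}\phi$. If the answer is invalid, then
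$$
0<\mathrm{Var}_Q\phi\le p_0(1-p_0)\le p(1-p)+|p-p_0|\le2n(p-p_0)^2 .
$$
Let $\Theta$ be the set of invalid $\theta$ with a given sign of $p-p_0$, and suppose that it has density $\beta>0$. Averaging over $\Theta$ and applying the Cauchy–Schwarz inequality gives
$$
\frac1{2n}\le\big\|\mathbb E_{\theta\in\Theta}(\Lambda_\theta-1)\big\|^2_{L^2(Q)}
=\mathbb E_{\theta,\theta'\in\Theta}\,\chi\big(\{j:\theta_j=\theta'_j\}\big).
$$
For a fixed $\theta$, at most a fraction $(m/M)^r$ of all $\theta'$ agree with it in $r$ or more places. The right side is thus at most $1/(4n)+\chi([m])(m/M)^r/\beta$. Solve for $\beta$ and add the two signs. ∎

**Proof of Theorem 2.** Write $k=k_0$ and $p=k/d\le1/2$. Put $c=(1-p)^d\ge4^{-k}$. Let $W_j$ be uniform on the vectors in $\{0,1\}^d$ with $j$ ones, and define
$$
\mu_0=\mathrm{Bernoulli}(p)^{\otimes d},\qquad \nu_0=\mu_0+c\sum_{j=0}^k(-1)^j\binom kjW_j .
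$$
Since $\binom djp^j\ge\binom kj$, the $\mu_0$-mass of layer $j$ is at least $c\binom kj$. Thus $\nu_0$ is a probability distribution with $0\le\mathrm d\nu_0/\mathrm d\mu_0\le2$. As all weights tend to infinity, the squared MMD tends to
$$
\sum_x(\mu_0(x)-\nu_0(x))^2\ge c^2\ge16^{-k}\ge2\epsilon .
$$

A product of $t$ distinct coordinates has $W_j$-mean $\binom jt/\binom dt$. This is a polynomial of degree $t$ in $j$, and the alternating sum annihilates it when $t<k$. So $\mu_0$ and $\nu_0$ agree on any $k-1$ coordinates.

Expand $\mathrm d\nu_0/\mathrm d\mu_0-1$ in the orthonormal product basis of $\mu_0$. The coefficient of a set $T$ depends only on $|T|$, and it vanishes when $|T|<k$. The squared coefficients sum to at most $1$. At most a fraction $(|J|/d)^t$ of the sets of size $t$ lie inside a given set $J$.

Now use the construction above, with $U_0$ the label and $U_1,\dots,U_d$ the coordinates. The expansion gives
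$$
\chi(J)=0\ \text{ for }|J|<k,\qquad \chi(J)\le(|J|/d)^k\ \text{ for all }J .
$$
Lemma 5 therefore applies in both cases of the theorem. Under $Q$ we have $\mu=\nu$. Under each $P_\theta$ we have $|S^*|\le d$ and $\mathsf{OPT}\ge2\epsilon$.

Fix the coins of an algorithm with $q$ queries, and answer every query by its mean under $Q$. This transcript is valid for all but a fraction $8nq(d/M)^r$ of the $\theta$. After averaging over the coins, task (I) requires this fraction to be at least $1/3$.

For task (II), the output needs positive MMD, so its support must contain a planted variable. A fixed support of size at most $d$ does so for at most a fraction $d/M\le1/3$ of the $\theta$. Success with probability $2/3$ again requires $8nq(d/M)^r\ge1/3$. ∎

## C. Proofs of Technical Results in Section 5

**Proof of Theorem 3.** (I) Boxes determine a distribution, so dependent blocks have positive $\mathrm{dep}$. There are finitely many partitions in Definition 4. Hence there is $\gamma>0$ such that each of them has a tuple $B_0,(B_j)_{j\in J}$ with $|J|\le\ell$ and $\mathrm{dep}\ge\gamma$.

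Run Steps 1–3 with $r=\ell$, $N=2^d$, $\rho=\gamma/(8d)$ and $\eta=\rho/4$. With $n=O(\log D)$, the event $\mathcal E$ has probability at least $1-1/D$. Apply Lemma 3(II) to $S^*$. By (b), every tuple of the above form in the resulting partition satisfies
$$
\mathrm{dep}\le(4\ell+1)\eta+2d\rho<\gamma .
$$
The partition must therefore have a single block, so $S^*\in\mathcal A$. By Lemma 3(I), every member of $\mathcal A$ is contained in $S^*$. The running time follows from the count of tuples in the proof of Theorem 1.

(II) Since $\ell$ is minimal, some partition has $B_0$ and any $\ell-1$ or fewer other blocks mutually independent. Use the construction before Lemma 5, with $U_j=X_{B_j}$ and $M=\lfloor D/d\rfloor$. Each $P_\theta$ is an embedding, and distinct $\theta$ give distinct discriminating sets. Moreover, $\chi(J)=0$ for $|J|<\ell$.

Answer all $q$ queries under $Q$. By Lemma 5, the success probability for a uniform $\theta$ is at most $1/M+8nq\chi([m])(m/M)^\ell$. Hence $q=\Omega(D^\ell/n)$. ∎

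**Proof of Theorem 4.** Consider the events that restrict at most $d$ variables, each to an interval or to the complement of an interval. On a fixed support they have VC dimension $O(d\log(2d))$, by the bound for $d$-fold intersections in [2]. With probability at least $1-\delta$, both empirical distributions are accurate to $\eta/3$ on all these events. We work on this event, and use the grid with $\rho=\epsilon/(192d)$, for which (b) holds.

*The test.* Build a family $\mathcal H$ of events, starting from the whole space. Let $H\in\mathcal H$ use fewer than $d$ variables, let $s$ be an unused variable, and let $I$ be a grid interval. There are two kinds of step.

- A *free step* forms $H\cap\{X_s\notin I\}$. Each event may be built with at most $k$ free steps.
- A *guided step* forms $H\cap\{X_s\in I\}$. It is allowed when $|\mathrm{Cov}_{\hat\mu}(\mathbf 1_H,\mathbf 1\{X_s\in I\})|>2\eta$.

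Reject if $|\hat\mu(H)-\hat\nu(H)|>\eta$ for some $H\in\mathcal H$. This does not happen when $\mu=\nu$.

*Running time.* The empirical covariances are accurate to $\eta$. Suppose that $m$ variables allow a guided step from $H$. Choose one interval for each, and add their indicators with the signs of the covariances. The Cauchy–Schwarz inequality and Assumption 1 give $m\eta\le\sqrt{Lm}$, so $m\le L/\eta^2$. It follows that $|\mathcal H|\le D^k(L/\eta)^{O(d)}$. The test stops and accepts if this bound is ever exceeded.

*Power.* Suppose that $\mathrm{MMD}^2(K)\ge\epsilon$ and that the test accepts. Then
$$
|\mu(H)-\nu(H)|\le2\eta\qquad\text{for all }H\in\mathcal H.\tag{5}
$$
Let $S$ be the support of $K$. Since $K(\cdot,y)$ is a mixture of box indicators, $\mathrm{MMD}^2(K)\le2\sup_R|\mu(R)-\nu(R)|$, where $R$ ranges over boxes on $S$. By (b), some grid box $R=\bigcap_{s\in S}\{X_s\in I_s\}$ satisfies
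$$
|\mu(R)-\nu(R)|>\epsilon/4.\tag{6}
$$
Put $E_s=\{X_s\notin I_s\}$, $p_s=\mu(E_s)$, $\bar p=\sum_{s\in S}p_s$ and $Z=\sum_{s\in S}\mathbf 1_{E_s}$. We contradict (6) in two cases.

*Case 1: $\bar p>32L/\epsilon$.* Assumption 1 gives $\mathbb E_\mu(Z-\bar p)^2\le L\bar p$. The events $E_s$ and $E_s\cap E_t$ belong to $\mathcal H$, so (5) gives
$$
\mathbb E_\nu(Z-\bar p)^2\le L\bar p+6\eta d^2\le2L\bar p .
$$
Since $R=\{Z=0\}$, both $\mu(R)$ and $\nu(R)$ are at most $2L/\bar p<\epsilon/16$. This contradicts (6).

*Case 2: $\bar p\le32L/\epsilon$.* For $T\subseteq S$, let $R_T=\bigcap_{s\in T}E_s^c$. We expand $\mathbf 1_R$ along a tree. A node is a pair $(H,T)$, where $H\in\mathcal H$ uses only variables in $S\setminus T$. It represents the event $H\cap R_T$. At the root, $H$ is the whole space and $T=S$.

At a node, as long as some $s\in T$ allows a guided step with $I_s$, replace $(H,T)$ by $(H\cap E_s^c,T\setminus\{s\})$. This preserves the represented event and does not increase $\mu(H)$. When no such step remains,
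$$
\mu(H\cap E_s)\le\mu(H)p_s+3\eta\qquad\text{for all }s\in T.\tag{7}
$$
Write $T_{<s}=\{t\in T:t<s\}$. Splitting according to the first violated constraint gives
$$
\mathbf 1_{H\cap R_T}=\mathbf 1_H-\sum_{s\in T}\mathbf 1_{H\cap E_s\cap R_{T_{<s}}}.
$$
The children of the node are the pairs $(H\cap E_s,T_{<s})$, each obtained by one free step. We stop at depth $k$. Nodes are indexed by decreasing sequences in $S$, so there are at most $(d+1)^k$ of them.

By (5), the term $\mathbf 1_H$ at a node of depth less than $k$ contributes at most $2\eta$ to $|\mu(R)-\nu(R)|$. At a node of depth $k$ with indices $s_1>\dots>s_k$, inequalities (7) and (5) bound both $\mu(H)$ and $\nu(H)$ by $p_{s_1}\cdots p_{s_k}+(3k+2)\eta$. The same bound holds for the event that the node represents. Since $k\ge6\bar p$, summing over the tree gives
$$
|\mu(R)-\nu(R)|\le\frac{\bar p^{\,k}}{k!}+5k\eta(d+1)^k\le2^{-k}+\frac{\epsilon}{20}<\frac\epsilon4 .
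$$
This contradicts (6), so the test rejects. ∎
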